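# A VALLEY CORRECTOR OF OPTIMAL DIMENSION-INDEPENDENT ORDER AMONG DETERMINISTIC GRADIENT–HESSIAN METHODS

Claude

*Autonomous unpublished manuscript*

We determine how fast a point can be corrected onto a gradient extremal without third derivatives. One evaluation returns the function, gradient and Hessian at one point, and arithmetic is exact. For functions with locally Lipschitz third derivative, we give a corrector which converges locally with order $3^{1/3}$ per evaluation near every regular point of a gradient extremal. No dominance of an eigenvalue is needed. Conversely, in every dimension $n\ge20$, every deterministic method has order at most $3^{1/3}+O(1/n)$ on some analytic, nearly straight valley. This holds even if the method has unlimited memory and may approach any point of the arc of the valley floor. Thus $3^{1/3}$ is the best deterministic order that is independent of the dimension. The result replaces the linear rate stated for Quapp's tangent search, a rate which we show to be incorrect in general.

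*Keywords:* Gradient extremal; Path following; Corrector; Order of convergence; Lower bound

*Mathematics Subject Classifications 2020:* Primary 65H20; Secondary 65Y20, 90C26

## 1. INTRODUCTION

A classical model for the floor of a valley on a potential energy surface is the gradient extremal (GE), a curve along which the gradient is an eigenvector of the Hessian [3,8]. Its role for gradient descent has recently been studied in [4]. The defining equation contains the Hessian, so Newton's method for it contains third derivatives. Sun and Ruedenberg [16] gave a predictor–corrector method of this kind. Only the derivative of the Hessian along the gradient is required, and it can be approximated by a difference of two Hessians, cf. [5,16]. A quadratically convergent step which costs two evaluations has order $\sqrt2$ per evaluation. Methods with updated Hessians, or with gradients only, are proposed in [14].

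The tangent search concept (TASC) [12,13] avoids third derivatives by repeatedly changing a Newton trajectory. Theorem 4.4 of Quapp [12] states that its corrector converges like $\beta^m$ in $m$ steps, where $\beta=|\lambda_1|/\lambda_2<1$ is formed from the two lowest eigenvalues of the Hessian. For the related problem of density ridges, linear convergence of subspace constrained iterations is proved under stability assumptions in [10,18]. It is known there that the rotation of the eigenvectors can destroy convergence [10,11]. We shall see that this also happens to TASC.

We ask for the best rate which any deterministic corrector can obtain from gradients and Hessians. Uniformly in the dimension, the answer is the order

$$\rho:=3^{1/3}=1.442\ldots$$

per evaluation. A method which attains it near regular points is assembled from known parts: the Hessian difference mentioned above, Moore–Penrose steps [1], and the double use of a Jacobian due to Traub and Shamanskii [15,17]. The main contribution is the proof that no choice of evaluation points, and no use of old information, gives a higher order in all dimensions.

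Bounds on the order of all methods with memory go back to Brent, Winograd and Wolfe [6] for one scalar equation; see [7] for recent work on cycles for systems. Lower bounds for minimization with Hessians are given in [2]. We use the idea, common to [2,6,9], of constructing the function while the method runs, and the standard device of perturbing in directions which the method has not visited. Our problem has two particular difficulties. An evaluation gives the residual of the GE equation but only a part of its Jacobian, and the target is a whole curve.

In Section 2 we define regular points and compute the true linear rate of TASC. Section 3 introduces the valleys used for the lower bound. Section 4 contains the corrector and the main result, Theorem 4.4. An example and a conclusion follow.

## 2. GRADIENT EXTREMALS AND THE TASC CORRECTOR

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, have a locally Lipschitz third derivative. We write $g$ for its gradient, $H$ for its Hessian, and $|\cdot|$ for Euclidean and operator norms. For a vector $r\ne0$, let $P_r$ be the orthogonal projector onto $r^\perp$. For $z=(x,r,\gamma,\lambda)\in\mathbb R^{2n+2}$ put

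$$G(z)=\big(g(x)-\gamma r,\;\;H(x)r-\lambda r,\;\;\tfrac12(|r|^2-1)\big)\in\mathbb R^{2n+1}.\tag{1}$$

**Definition** If $G(z)=0$, then $x$ is a *GE point*. The zero $z$ is *regular* if $G'(z)$ has rank $2n+1$. It belongs to the *streambed* [12] if all other eigenvalues of $H(x)$ exceed $|\lambda|$.

By the symmetry of third derivatives,

$$G'(z)\dot z=\big(H\dot x-\gamma\dot r-\dot\gamma r,\;\;T\dot x+(H-\lambda I)\dot r-\dot\lambda r,\;\;r^T\dot r\big),\qquad T:=\frac{d}{dh}H(x+hr)\Big|_{h=0}.\tag{2}$$

At a zero of $G$ we set

$$\Lambda=H|_{r^\perp},\qquad N=P_r\big(H(H-\lambda I)+\gamma T\big),\qquad Q=N|_{r^\perp}.$$

For $\gamma\neq 0$, the condition $Q\succ0$ is the second order sufficient condition for $|g|$ to be locally minimal on the level set of $f$, cf. [4].

**PROPOSITION 2.1** *A zero with $\gamma\ne0$ is regular if and only if $N$ has rank $n-1$. Every zero with invertible $Q$ is regular.*

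*Proof* Regularity means that the kernel of (2) has dimension one. After elimination of $\dot\gamma$ and $\dot\lambda$, the kernel is described by

$$\dot r\perp r,\qquad P_rH\dot x=\gamma\dot r,\qquad P_rT\dot x+(\Lambda-\lambda I)\dot r=0.$$

For $\gamma\ne0$ this reduces to $N\dot x=0$. If $\gamma=0$ and $Q=\Lambda(\Lambda-\lambda I)$ is invertible, then $\dot x\in\mathbb Rr$, and $\dot x$ determines $\dot r$. ■

Regular points may therefore be stationary points of $f$, or turning points of the GE, where $Q$ is singular.

The TASC corrector $x\mapsto\Phi(x)$ is defined as follows [12]. Take a unit vector $t$ with $P_{g(x)}H(x)t=0$. Then solve $P_tg=0$ by Moore–Penrose Newton steps starting at $x$, and call the limit $\Phi(x)$.

**PROPOSITION 2.2** *Let $f\in C^4$, and let $x_*$ be a GE point with $\gamma\ne0$ and invertible $\Lambda$. Then, locally uniformly in $x_*$,*

$$\Phi(x_*+\xi)=x_*+\xi-\Lambda^{-2}N\xi+O(|\xi|^2).\tag{3}$$

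*Proof* We compute modulo $O(|\xi|^2)$. The gradient at $x_*+\xi$ is parallel to $r+\Lambda P_r\xi/\gamma$. Since $P_rH$ has rank $n-1$, we may write $t=r+\vartheta$ with $\vartheta\perp r$ and $\vartheta=O(|\xi|)$. The equation for $t$ becomes

$$\Lambda\vartheta+P_rT\xi=\lambda\Lambda P_r\xi/\gamma .$$

Hence $P_tg=\Lambda P_r\xi-\gamma\vartheta=\Lambda^{-1}N\xi$, and the first Newton step is $-\Lambda^{-2}N\xi$. The residual after this step is $O(|\xi|^2)$, and so is the sum of the remaining steps. ■

**Note** The transversal iteration matrix of TASC is

$$I-\Lambda^{-2}Q=\lambda\Lambda^{-1}-\gamma\Lambda^{-2}P_rT|_{r^\perp}.\tag{4}$$

The factor $\beta$ accounts for the first term on the right only. The spectral radius of (4) is less than one exactly if $0\prec Q\prec2\Lambda^2$. By Proposition 2.1, all such points are regular.

## 3. NEARLY STRAIGHT VALLEYS

From now on, $c$ and $C$ denote positive absolute constants whose values may change. In particular, they do not depend on $n$.

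For an entire function $\phi$ which is real on $\mathbb R^n$, let $\|\phi\|$ be the maximum of $|\phi|$ on the ball of radius 4 about the origin of $\mathbb C^n$. Cauchy's estimate gives

$$|D^i\phi(x)|\le i^i\|\phi\|\qquad(x\in\mathbb R^n,\ |x|\le3,\ i\ge1).\tag{5}$$

**Definition** Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$. The class $\mathcal F_\eta$ consists of the functions

$$f_\phi(x)=s+\tfrac12|y|^2+\phi(x),\qquad\|\phi\|\le\eta .$$

Put $p=(s,y)$, $v=(1,w)$ and $\zeta=(y,w)$. The linear map $\Pi_w(a,u)=u-aw$ on $\mathbb R\times\mathbb R^{n-1}$ has kernel $\mathbb Rv$. The conditions that $g(p)$ and $H(p)v$ be multiples of $v$ read

$$y-w+\Pi_w\nabla\phi(p)=0,\qquad w+\Pi_w\nabla^2\phi(p)v=0.$$

Equivalently,

$$\zeta=F_\phi(s,\zeta):=-\Big(\Pi_w\big(\nabla\phi(p)+\nabla^2\phi(p)v\big),\;\Pi_w\nabla^2\phi(p)v\Big).\tag{6}$$

The map $F_\phi$ is linear in $\phi$.

**PROPOSITION 3.1** *There is an absolute $\eta_0\in(0,1]$ such that the following holds for $\|\phi\|\le\eta_0$.*

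(a) *For $|s|\le1$, Eq. (6) has a unique solution $\zeta_\phi(s)$ in $|\zeta|\le1$. It is 1-Lipschitz in $s$, and $|\zeta_\phi|\le C\|\phi\|$. The corresponding points $p(s)$ form an arc $\Gamma$, which is the set of all GE points with $|s|\le1$, $|y|\le1/2$. Along it, $|\lambda|+|\Lambda-I|+|Q-I|\le C\|\phi\|\le1/4$.*

(b) *Let also $\|\phi+\psi\|\le\eta_0$. Put $\Delta=\zeta_{\phi+\psi}(s)-\zeta_\phi(s)$ and $\tau=F_\psi(s,\zeta_\phi(s))$. There is a matrix $R$, depending only on $\phi$ and $s$, with*

$$|R-I|\le\tfrac19,\qquad|\Delta|\le2|\tau|,\qquad|\Delta-R\tau|\le C\|\psi\|\,|\tau|.\tag{7}$$

*Proof* By (5), $F_\phi$ and its first two derivatives are bounded by $C\|\phi\|$ for $|s|,|\zeta|\le1$. Choose $\eta_0$ so that this bound is at most $1/10$. The contraction principle gives $\zeta_\phi$ and its stated properties. At any GE point with $|s|\le1$ and $|y|\le1/2$, the gradient is parallel to $(1,w)$ with $w=y+O(\|\phi\|)$. Thus $|\zeta|\le1$, and the point is on $\Gamma$. The last assertion of (a) follows from (5), after decreasing $\eta_0$.

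For (b), the contraction property of $F_{\phi+\psi}$ gives $|\Delta|\le|\tau|+|\Delta|/10$. Taylor's formula at $\zeta_\phi(s)$ gives

$$(I-\partial_\zeta F_\phi)\Delta=\tau+O(|\Delta|^2+\|\psi\||\Delta|).$$

Take $R=(I-\partial_\zeta F_\phi)^{-1}$ and use $|\tau|\le C\|\psi\|$. ■

So $\Gamma$ is a regular streambed on which TASC contracts. To move all of its points at once, we shall use an elementary packing estimate.

**PROPOSITION 3.2** *Let $\mathcal P$ be a compact, convex, symmetric set whose span has dimension at most $m$. Let $\mathcal L$ map this span linearly to a Euclidean space of dimension $\nu$, and let $\mathcal L(\mathcal P)$ contain the ball of radius $a>0$ about zero. If $\psi$ is uniformly distributed in $\mathcal P$, then for $t>0$*

$$\operatorname{Prob}\big(|\mathcal L\psi|\le ta\big)\le e\,(2mt)^\nu .$$

*Proof* In the ball of radius $a/m$ choose a maximal set of points with mutual distances greater than $2ta$. By comparison of volumes it has at least $(2mt)^{-\nu}$ elements. Choose preimages of these points in $\mathcal P/m$. The translates of $\{\psi\in\mathcal P:|\mathcal L\psi|\le ta\}$ by the preimages are disjoint. They lie in $(1+1/m)\mathcal P$, whose volume is at most $e$ times that of $\mathcal P$. ■

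## 4. CORRECTION WITH THREE EVALUATIONS PER CYCLE

### The Method

Let $B(z,h)$ be the matrix (2) with $T$ replaced by $\big(H(x+hr)-H(x)\big)/h$. A superscript $+$ denotes the Moore–Penrose inverse. One cycle leads from $z_i=(x,r,\gamma,\lambda)$ to $z_{i+1}$:

(i) **Residual** Evaluate at $x$ and put $h_i=|G(z_i)|$. Stop if $h_i=0$.

(ii) **First step** Evaluate at $x+h_ir$. Put $B=B(z_i,h_i)$ and $\tilde z=z_i-B^+G(z_i)$.

(iii) **Second step** Evaluate at the $x$-component of $\tilde z$. Put $z_{i+1}=\tilde z-B^+G(\tilde z)$.

Away from stationary points one may start with $r=g/|g|$, $\gamma=|g|$ and $\lambda=r^THr$.

By (2), there is an $L\ge1$ such that

$$|G'(z)-G'(\bar z)|\le L|z-\bar z|,\qquad|B(z,h)-G'(z)|\le Lh\tag{8}$$

for $z,\bar z$ within distance $1/4$ of $z_0$ and $0<h\le1$. It depends only on a bound for $|r|$ and on local bounds for $D^3f$ and its Lipschitz constant.

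**PROPOSITION 4.1** *Let $G'(z_0)$ have full row rank, with $|G'(z_0)^+|\le\kappa$ and $\kappa\ge1$. If $16\kappa^2Lh_0\le1$, then $z_i$ converges to a zero $z_\infty$ of $G$, and*

$$|z_i-z_\infty|\le4\kappa h_i\le2^{-3^i}.\tag{9}$$

*Proof* Put $\alpha=8\kappa^2L$, so that $\alpha h_0\le1/2$. We prove by induction that

$$|z_{i+1}-z_i|\le3\kappa h_i,\qquad h_{i+1}\le\alpha^2h_i^3\le h_i/4.\tag{10}$$

If (10) holds for the earlier cycles, the ball of radius $3\kappa h_i$ about $z_i$ lies within distance $4\kappa h_0\le1/4$ of $z_0$. By (8), $|B-G'(z_0)|\le5\kappa Lh_0\le1/(2\kappa)$. Hence $BB^+=I$ and $|B^+|\le2\kappa$.

On that ball we have $|G'-B|\le4\kappa Lh_i$. A step $z\mapsto z-B^+G(z)$ inside it therefore multiplies $|G|$ by at most $\alpha h_i\le1/2$. The two steps have lengths at most $2\kappa h_i$ and $\kappa h_i$, so they do stay inside. This proves (10). Summation and $\alpha h_i\le(\alpha h_0)^{3^i}$ give (9). ■

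### The Action of One Evaluation

We now measure what remains unknown after evaluations at arbitrary points $x_1,\dots,x_k\in\mathbb R^n$. Let $\mathcal I_k$ be the set of real polynomials $\chi$ of degree at most $k+1$ with $\|\chi\|\le1$ which vanish at these points. Given $\phi$ and $s$, take $p$ and $v$ from $\zeta_\phi(s)$ and define the *jet*

$$j\chi=\big(\chi(p),\,\partial_v\chi(p)\big)\in\mathbb R^2 .$$

The set $K=j(\mathcal I_k)$ is compact, convex and symmetric. Writing $\xi=(\xi_0,\xi_1)$, we put

$$V=\max_{\xi\in K}|\xi_0|,\qquad J=\max_{\xi\in K}|\xi|,\qquad A=\max_{\xi,\bar\xi\in K}|\det(\xi,\bar\xi)|,\qquad M=A/J.$$

These are functions of $s$, and $J$ will always be positive. Up to constants, $J$, $M$ and $A$ are the length, width and area of $K$. With the metric $d(x,\bar x)=\min(1,|x-\bar x|)$, the definitions and (5) give

$$V\le J\le2,\qquad A\le2VJ,\qquad V\le d(p,x_i)\quad(i\le k).\tag{11}$$

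Let $\mathbb D$ be the closed unit disc. The set $\mathcal I_0$ contains $1$ and $a_s(x)=(e_1^Tx-s)/5$, with jets $(1,0)$ and $(0,1/5)$. Hence $j(\mathcal I_0)\supset\mathbb D/6$. Multiplication by a function $\omega$ with jet $(\omega_0,\omega_1)\ne0$ acts on jets by the matrix

$$\begin{pmatrix}\omega_0&0\\\omega_1&\omega_0\end{pmatrix},\quad\text{whose least singular value is at least }\frac{\omega_0^2}{2|j\omega|}.\tag{12}$$

In the next two propositions, a prime marks the quantities formed with a new function $\phi'$ and with $\mathcal I_{k+1}$.

**PROPOSITION 4.2** *The following holds for every sufficiently small absolute constant $c_0>0$. Let $n\ge20$, $\|\phi\|\le\eta_0/2$, and let $x_1,\dots,x_{k+1}$ be given. Suppose that $b,\mu\in(0,1]$ satisfy, for all $|s|\le1$,*

$$VJ\ge b,\qquad\prod_{1\le i\le k+1-\lfloor n/2\rfloor}\frac{d(p,x_i)}7\ge\mu .$$

*Put $m=(n+1)^{3k+4}$, and let*

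$$0<\delta\le c_0(\mu^2/m)^5\,b^{20/n}.\tag{13}$$

*Then there is a polynomial $\psi$ of degree at most $3k+4$ with $\|\psi\|\le1$, vanishing with its first and second derivatives at $x_1,\dots,x_k$, such that $\phi'=\phi+\delta\psi$ satisfies, for all $|s|\le1$,*

$$|\zeta'-\zeta|\le C\delta VJ,\qquad K'\supset\delta^4VJ\,\mathbb D.\tag{14}$$

*Proof* **Part (i)** describes the perturbations. Let $\mathcal P$ be the convex hull of all products $a\chi_1\chi_2\chi_3$ with $a\in\mathcal I_0$ and $\chi_1,\chi_2,\chi_3\in\mathcal I_k$. Its span has dimension at most $m$. Its elements have the required degree, norm and zeros.

Expand $\nabla\psi$ and $\partial_v\nabla\psi$ for such a product. In every term, one of the $\chi_i$ is not differentiated, and another is differentiated at most by $\partial_v$. Therefore

$$|F_\psi(s,\zeta)|\le CVJ\qquad(\psi\in\mathcal P).\tag{15}$$

By (7), the first assertion in (14) holds for every $\psi\in\mathcal P$.

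**Part (ii)** shows that, for fixed $s$, the point $p$ can be moved in many directions. Choose a subspace $U$ of dimension $\nu=\lceil n/4\rceil\ge5$ which is orthogonal to $e_1$, $p$, $v$ and to all $x_i$ with $k+1-\lfloor n/2\rfloor<i\le k+1$. This is possible because $n-\lfloor n/2\rfloor-3\ge n/4$. We also regard $U$ as a subspace of the $y$-space. Let $\mathcal L\psi$ be the projection onto $U$ of the $y$-component of $RF_\psi(s,\zeta)$.

For every earlier index $i\le k+1-\lfloor n/2\rfloor$, take the affine function

$$x\mapsto\frac{(p-x_i)^T(x-x_i)}{|p-x_i|\,(4+|x_i|)} .$$

It has norm at most one, and its value at $p$ is at least $d(p,x_i)/7$. The product $\omega$ of these functions thus satisfies $\omega(p)\ge\mu$. For $u\in U$ with $|u|\le1$, put $\ell_u(x)=u^Tx/4$. Then $j\ell_u=0$. Moreover, $\omega\ell_u$ belongs to $\mathcal I_k$ and vanishes at $x_{k+1}$.

There are $\chi_1,\chi_2\in\mathcal I_k$ with $|j(\chi_1\chi_2)|\ge VJ/4$. To see this, let $\chi_1$ attain $V$. If $|j\chi_1|\ge J/4$, take $\chi_2=\chi_1$. Otherwise $V<J/4$, and we let $\chi_2$ attain $J$. Then $|\partial_v\chi_2(p)|\ge3J/4$, so that $|\partial_v(\chi_1\chi_2)(p)|\ge 3VJ/4-VJ/4$.

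By (12), $|j(\omega\chi_1\chi_2)|\ge c\mu^2VJ$. Put $\sigma=\omega\chi_1\chi_2$ if the first entry of this jet is, in modulus, at most a quarter of the second. Otherwise put $\sigma=a_s\omega\chi_1\chi_2$. In both cases $j\sigma=(\sigma_0,\sigma_1)$ satisfies

$$|\sigma_0|\le|\sigma_1|/4,\qquad|\sigma_1|\ge c\mu^2VJ .$$

Now $\sigma\ell_u\in\mathcal P$. Since $u\perp e_1,p,v$, Eq. (6) gives

$$F_{\sigma\ell_u}(s,\zeta)=-\tfrac14\big((\sigma_0+\sigma_1)u,\;\sigma_1u\big).$$

With $|R-I|\le1/9$ we obtain $|\mathcal L(\sigma\ell_u)|\ge\frac14(\frac34-\frac29)|\sigma_1||u|$. The map $u\mapsto\mathcal L(\sigma\ell_u)$ is linear from $U$ to $U$. Consequently $\mathcal L(\mathcal P)$ contains the ball of radius $c\mu^2VJ$ in $U$.

**Part (iii)** chooses $\psi$ uniformly at random in $\mathcal P$. Keep $s$ fixed. By (7), (15) and $p\perp U$, the projection of $p'$ onto $U$ is $\delta\mathcal L\psi+O(\delta^2VJ)$. By Proposition 3.2 its length is at least $\delta^2VJ$, except with probability at most $e(Cm\delta/\mu^2)^\nu$.

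Outside this event, let $u$ be the unit vector in the direction of the projection. Then

$$\ell_u(p')\ge\delta^2VJ/4,\qquad|j'\ell_u|\le C\delta VJ,\qquad\omega(p')\ge\mu-C\delta\ge\mu/2.$$

All products $a\omega\ell_u$ with $a\in\mathcal I_0$ lie in $\mathcal I_{k+1}$. Two applications of (12) give

$$K'\supset c\mu^2\delta^3VJ\,\mathbb D\supset2\delta^4VJ\,\mathbb D.\tag{16}$$

**Part (iv)** treats all $s$ together. Note that $\mathcal P$ does not depend on $s$. By (5) and Proposition 3.1, the jets of functions of norm at most one are $C$-Lipschitz in $s$. The same is then true of $VJ$, and of the inradius of $K'$, which is the minimum of its support function on the unit circle.

So (14) follows once (16) holds on a grid in $[-1,1]$ of mesh $c\delta^4b$. The probability of failure at some grid point is at most

$$Cb^{-1}\delta^{\nu-4}(Cm/\mu^2)^\nu .$$

We have $5(\nu-4)\ge\nu$ and $20(\nu-4)\ge n$. By (13), the probability is thus at most $C^{\nu+1}c_0^{\nu-4}$. This is less than one for all $\nu\ge5$ if $c_0$ is small. ■

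The next inequalities are the source of the number $3^{1/3}$.

**PROPOSITION 4.3** *In the situation of Proposition 4.2, put $\theta=\delta^4/40$. Then, for all $|s|\le1$,*

$$M'\ge\theta A,\qquad J'\ge\theta M,\qquad A'\ge\theta^2\min(M^2,AJ).\tag{17}$$

*Consequently, if $W\ge0$ and*

$$M\ge e^{-\rho W},\qquad A\ge e^{-\rho^2W},\qquad AJ\ge e^{-3W},\tag{18}$$

*then the primed quantities satisfy (18) with $W'=\rho W+\log(1/\theta)$.*

*Proof* Fix $s$, and choose $\chi_1,\chi_2\in\mathcal I_k$ whose jets attain $A$. Some combination $\chi=t_1\chi_1+t_2\chi_2$ with $|t_1|+|t_2|=1$ vanishes at $x_{k+1}$. Let $\xi=j\chi$. One of the determinants $\det(\xi,j\chi_i)$ has modulus at least $A/2$. Hence

$$A/2\le|\xi|J,\qquad A/2\le|\xi_0|J+|\xi_1|V.\tag{19}$$

Both $\chi$ and $a_s\chi$ lie in $\mathcal I_{k+1}$. Their old jets are $\xi$ and $(0,\xi_0/5)$. By (14), these differ from the new jets by at most $C\delta VJ\le VJ$, so they lie in $2\delta^{-4}K'$. It follows that $K'$ contains

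$$4\theta\xi,\qquad4\theta(0,\xi_0),\qquad4\theta VJ\,\mathbb D .$$

The disc gives $M'\ge4\theta VJ\ge\theta A$. The first vector and (19) give $J'\ge\theta M$.

By (19), either $|\xi_0|\ge M/4$ or $|\xi_1|V\ge A/4$. In the first case the two vectors give $A'\ge16\theta^2\xi_0^2\ge\theta^2M^2$. In the second case the first vector and the disc give $A'\ge16\theta^2|\xi|VJ\ge\theta^2AJ$. This proves (17).

Finally, (17), (18) and $2\rho<3=\rho^3$ yield

$$M'\ge\theta e^{-\rho^2W},\qquad A'\ge\theta^2e^{-3W},\qquad A'J'\ge\theta^3\min(M^3,A^2)\ge\theta^3e^{-3\rho W}.$$

Since $\theta<1$, $\rho>1$ and $\rho^2>2$, these imply (18) for $W'$. ■

### The Convergence Theorem

**Definition** A *method* is a deterministic rule which chooses $x_1\in\mathbb R^n$ and, from the values of $f,g,H$ at $x_1,\dots,x_k$, chooses the next point $x_{k+1}$ and an approximation $\hat x_k$. Starting data are part of the rule, and a method which stops repeats its last choices. It has *order $q>1$* with respect to an arc $\Gamma$ if, for some $a>0$,

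$$\operatorname{dist}(\hat x_k,\Gamma)\le\exp(-aq^k)\quad\text{for all large }k.$$

There is no restriction on memory or on the computations between evaluations.

**THEOREM 4.4** *Let $\rho=3^{1/3}$. There are absolute constants $\eta_0,C_1>0$ such that, with $q_n=\rho+C_1/n$, the following holds.*

(i) *Let $n\ge2$, let $f$ have a locally Lipschitz third derivative, and let $z_*$ be a regular zero of $G$. From every start sufficiently near $z_*$, the corrector above converges to a point $x_\infty$ of the same GE. After $k$ evaluations,*

$$|\hat x_k-x_\infty|\le2^{-\rho^{k-2}}.$$

*For all $f\in\mathcal F_{\eta_0}$ this holds with the start $z_0=(0,e_1,1,0)$, and $x_\infty\in\Gamma$.*

(ii) *Let $n\ge20$ and $0<\eta\le\eta_0$. For every method there is an $f\in\mathcal F_\eta$ such that*

$$\operatorname{dist}(x_k,\Gamma)\ge\exp\big(-C_1\log(n/\eta)\,q_n^{\,k}\big)\qquad\text{for all }k\ge1.\tag{20}$$

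(iii) *Let $n$ and $\eta$ be as in* (ii). *For every countable family of methods there is a single $f\in\mathcal F_\eta$ on which no member has an order greater than $q_n$ with respect to $\Gamma$.*

*In particular, $\rho$ is the largest order which methods can attain on $\mathcal F_\eta$ in all dimensions.*

*Proof* **Part (i).** Near a regular zero, $\kappa$ and $L$ can be chosen uniformly, and $h_0\to0$ as $z_0\to z_*$. So Proposition 4.1 applies. The zeros near $z_*$ form a single curve, which contains the limit. After $k$ evaluations, $i=\lfloor k/3\rfloor$ cycles are complete. We take the $x$-component of $z_i$ as $\hat x_k$, and use (9) with $3^i\ge\rho^{k-2}$.

For $\phi=0$ and $z_0=(0,e_1,1,0)$ we have $G(z_0)=0$, $T=0$ and $H=\operatorname{diag}(0,I)$. Solving (2) by substitution gives a right inverse of $G'(z_0)$ of norm at most 2. By (5), for small $\eta_0$ every $f\in\mathcal F_{\eta_0}$ admits $\kappa=3$, $L\le C$ and $h_0\le C\eta_0$. Proposition 4.1 applies after a further decrease of $\eta_0$. Since $|x_\infty|\le1/4$, the limit lies on $\Gamma$.

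**Part (ii).** Starting from $W_0=2$, define

$$b_k=e^{-3W_k},\qquad\mu_k=\exp\Big(-5\sum_{1\le i\le k+1-\lfloor n/2\rfloor}W_i\Big),\qquad m_k=(n+1)^{3k+4},$$

$$\delta_k=c_0\,\eta\,e^{-k^2}(\mu_k^2/m_k)^5\,b_k^{20/n},\qquad W_{k+1}=\rho W_k+\log(40/\delta_k^4).$$

Then $\sum\delta_k\le2c_0\eta\le\eta/2$. Since $W_{i+1}\ge\rho W_i$, we have $\log(1/\mu_k)\le C\rho^{-n/2}W_k\le CW_k/n$. Therefore

$$W_{k+1}\le(\rho+C/n)W_k+C(k+1)^2\log(n/\eta).$$

The series $\sum(k+1)^2\rho^{-k}$ converges, and we obtain

$$W_k\le C\log(n/\eta)\,(\rho+C/n)^k.\tag{21}$$

We construct $\phi_k=\sum_{i<k}\delta_i\psi_i$ and $x_1,\dots,x_k$ by induction. An index $k$ marks the quantities formed with $\phi_k$ and $\mathcal I_k$. We require that $x_1,\dots,x_k$ be the first evaluation points of the method on $f_{\phi_k}$, and that (18) hold with $W_k$ for all $|s|\le1$. For $k=0$ this is true, because $1\le J_0\le2$ and $A_0\ge1/5$.

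Suppose that stage $k$ has been reached by applications of Proposition 4.2. For $1\le i\le l<k$, (11) and (14) give

$$|p_{l+1}(s)-p_l(s)|\le C\delta_lV_l(s)\le C\delta_l\,d(p_l(s),x_i).$$

For small $c_0$ we have $\prod_l(1-C\delta_l)\ge1/2$. Hence, by (11) and (18),

$$d(p_k(s),x_i)\ge\tfrac12d(p_i(s),x_i)\ge\tfrac12V_i(s)\ge\tfrac14M_i(s)\ge e^{-3W_i}\qquad(1\le i\le k).\tag{22}$$

Also $V_kJ_k\ge A_k/2\ge b_k$. So the hypotheses of Proposition 4.2 hold with $b_k$, $\mu_k$ and $\delta_k$.

Let $x_{k+1}$ be the next point chosen by the method on $f_{\phi_k}$, and take $\psi_k$ from that proposition. Adding $\delta_k\psi_k$ changes none of the data at $x_1,\dots,x_k$, so the method still chooses $x_1,\dots,x_{k+1}$. Proposition 4.3 completes the induction.

On the complex ball of any radius $t\ge4$, the maximum principle gives $|\psi_k|\le(t/4)^{3k+4}$. Because of the factor $e^{-k^2}$, the sum $\phi=\sum\delta_k\psi_k$ is entire, and $\|\phi\|\le\eta$. The functions $f_\phi$ and $f_{\phi_k}$ have the same data at $x_1,\dots,x_k$. Thus the method generates the constructed sequence on $f=f_\phi$.

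By (7), $p_k(s)$ tends to the point of $\Gamma$ with parameter $s$. Letting $k\to\infty$ in (22) gives $\operatorname{dist}(x_i,\Gamma)\ge e^{-3W_i}$ for every $i$. Now (21) gives (20).

**Part (iii).** We merge the family into one method which works in rounds $l=1,2,\dots$. Each round belongs to one member, and each member receives infinitely many rounds. Suppose that $S$ evaluations precede round $l$. Continue the member concerned until it has made $k=l(S+1)$ evaluations of its own, and then evaluate at its approximation $\hat x_k$. In the merged method, the number of this evaluation is at most $S+k+1=(1+1/l)k$.

Apply (ii) to the merged method. For every member there are rounds with $l\to\infty$ and $k\to\infty$ in which

$$\operatorname{dist}(\hat x_k,\Gamma)\ge\exp\big(-C_1\log(n/\eta)\,q_n^{(1+1/l)k}\big).$$

This excludes every order $q>q_n$. ■

**Note** In (iii) one may take a single corrector with all rational starting data. The bound then persists for starts arbitrarily close to $\Gamma$. The constant $C_1$ has not been optimized, and the bound is informative for large $n$. We do not determine the exact best order in a fixed dimension.

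## 5. EXAMPLE: A VALLEY WHICH NARROWS

For $0<\beta<1/2$ and $a>0$ consider

$$f(s,y)=s+\tfrac12\beta s^2+\tfrac12(1+as)y^2 .$$

Near the origin the axis $y=0$ is the streambed. At the origin the eigenvalues of $H$ are $\beta$ and $1$, and $Q=1-\beta+a>0$. Thus the axis is also a strict valley floor in the sense of least slope. The inner Newton iteration of TASC converges near the origin. By (3) and (4), one TASC corrector step changes $s$ by $O(y^2)$ and sends $y$ to

$$\big(\beta-a+O(|s|+|y|)\big)\,y .$$

For $a=1$ and starts near the origin but off the axis, TASC converges linearly with a factor close to $1-\beta$ in modulus. This is slower than $\beta^m$, and it gets worse as $\beta$ decreases. For $a=3$, every step at least doubles $|y|$ until the iterate leaves a fixed neighborhood of the origin.

So Theorem 4.4 of [12] needs an additional hypothesis on third derivatives. Its sketch of proof compares components in the eigenbases of successive iterates without estimating the rotation of these bases. This rotation produces the second term of (4).

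In both cases the origin is regular by Proposition 2.1. By Theorem 4.4(i), the corrector of Section 4 converges locally with order $3^{1/3}$.

## 6. CONCLUSION

The linearization of TASC contracts transversally exactly if $0\prec Q\prec2\Lambda^2$. The same kind of information suffices for local convergence of order $3^{1/3}$ at every regular point of a gradient extremal, provided that the third derivative is locally Lipschitz. An accuracy $\varepsilon$ then costs at most $3\log_3\log(1/\varepsilon)+O(1)$ evaluations. No deterministic method has a better order in all dimensions, even on analytic valleys arbitrarily close to a straight parabolic channel. The result assumes exact arithmetic and charges every evaluation point equally. Randomized methods, and cost models in which gradients are cheaper than Hessians, are not covered.
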